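\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\rnd}{\operatorname{round}}

\begin{document}

\title{Simulating polynomial size quantum circuits with
$O(\log\log G)$ bits per amplitude and polynomial overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state vector simulation that rounds its amplitudes after each of $G$ gates is expected to need about $\log_2G$ bits per amplitude. It is shown that $O(\log\log G)$ bits suffice if the simulation may run roughly $G$ times longer. Fix $\delta>0$, and take any circuit of $G$ two-qubit gates on $Q$ qubits and a tolerance $\sigma\le1/4$ with $G/\sigma\le2^{Q/3}$. A randomized algorithm prints the final state to within distance $\sigma$, with probability at least $1-\sigma^2$, using $O(2^Q\log\log(G/\sigma))$ bits of working memory in total and time $2^Q(G/\sigma)^{2+\delta}\poly(Q)$. It rests on a recursive, exactly reversible rounding scheme whose error does not increase from one level to the next. A tradeoff between precision and time is also derived. For gates accessed as black boxes with Gaussian errors, a lower bound shows that the exponent $2$ cannot be reduced.
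\end{abstract}

\section{Introduction}

A simulation of $Q$ qubits in Schr\"odinger's formulation keeps $N=2^Q$ amplitudes, so its memory is set by the number $B$ of bits spent on each. Betelu \cite{Betelu} asked how small $B$ can be. In that error model, a format with squared conversion error $\varepsilon^2$ keeps the final error below $\sigma$ for at most
\begin{equation}
G\approx\sigma^2/\varepsilon^2 \label{limit}
\end{equation}
error-prone gates. For the log-polar format of \cite{Betelu} this means $B\approx\log_2(G/\sigma^2)+5$, and it is left open whether less storage can give the same error.

Other methods also have $B$ growing logarithmically with the length of the circuit. This is the growth found empirically for vector quantization in \cite{Huffman}. The recursion of Aaronson and Chen \cite[Sec.~4.3]{AC} stores $O(2^{Q-k}\log d)$ numbers at depth $d$, and each unit of $k$ multiplies its time bound by about $d$. For deep circuits, polynomial overhead therefore buys only a constant factor in memory, and $O(\log\log G)$ bits per amplitude cost an overhead $G^{\Theta(\log\log G)}$. We know of no earlier method that reaches $o(\log G)$ bits per amplitude on general circuits with overhead polynomial in $G$.\footnote{Exact modular arithmetic meets the same logarithm. An exact amplitude can have order $G$ digits, so Chinese remaindering needs moduli of order $G$.}

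The purpose of this paper is to reduce $B$ exponentially at polynomial overhead, and to find what it costs to go past Eq.~(\ref{limit}). Consider an arbitrary circuit of two-qubit gates and its final state
\begin{equation}
\psi=U_G\cdots U_1|0\rangle .
\end{equation}
Fix $0<\delta\le1$; constants in $O(\cdot)$ may depend on $\delta$ and on nothing else. Choose a tolerance $0<\sigma\le1/4$ and a rounding level $\sigma/\sqrt G\le\varepsilon\le1$, and put
\begin{equation}
\Lambda=\frac{\varepsilon^2G}{\sigma^2},\qquad
m=\lceil\log_2(G/\sigma)\rceil+12 .
\end{equation}
Thus $\Lambda\ge1$ is the factor by which the circuit exceeds Eq.~(\ref{limit}). Our simulation uses $O(\log(m/\varepsilon))$ bits per amplitude and is slower than the usual one by a factor $\Lambda^{1+\delta}m^{O(1)}$, counted in passes over the state. It also stores a table of $\poly(G/\sigma)$ random bits. At $\varepsilon=1$ this gives the doubly logarithmic bound.

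The simulation is randomized, rereads the circuit, and prints the amplitudes to a write-only output. No assumption is made on the state or on the statistics of rounding errors. The result is asymptotic: its constants are too large to improve present simulations with $Q\approx50$.

The strategy is to run a noisy simulation of a piece of the circuit, record a small block of the result, and undo the run exactly. Averaging such runs gives the block accurately. The accurate blocks are then used to apply the same piece reversibly with small error, so the procedure can be nested, with all levels sharing one register. Section II defines the format, Section III builds the recursion, and Section IV bounds its time and memory. Section V shows that a slowdown of order $\Lambda$ is necessary when the gates are noisy black boxes.

Several ingredients are known. Rounded shears give invertible integer transforms \cite{Paeth,Calderbank} and have been applied to Schr\"odinger's equation \cite{Fredkin}. Computing, copying and uncomputing is due to Bennett \cite{Bennett}, and blockwise recursion appears in \cite{AC}. Sharing occupied registers between levels is the idea of catalytic computation \cite{BC,Buhrman,CM}, where it relies on exact algebraic cancellation. Random rounding is used in \cite{Betelu} and analyzed with martingales in \cite{CHM}. The new step is to share a register between levels whose results are inexact and depend on everything the register contains.

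\section{Integer format for the amplitudes}

We identify $\mathbb C^N$ with $\mathbb R^n$, $n=2N$, so that gates are orthogonal matrices. The \emph{register} is a pair $z=(x,y)\in\mathbb Z^n\times\mathbb Z^n$. The half $x$ approximates the state multiplied by
\begin{equation}
S=\lceil\sqrt n/\varepsilon\rceil ,
\end{equation}
and $y$ is auxiliary. An error of one unit in every coordinate of $x$ thus changes the state by at most $\varepsilon$. The \emph{size} of a vector, and of a random vector, is measured by
\[
[v]=\|v\|/\sqrt n,\qquad [v]_p=(\E[v]^p)^{1/p}.
\]
Here $p=cm$, where $c$ is an even constant, depending on $\delta$, that is fixed in Section IV-B. The $n$ coordinates are divided into $m$ consecutive \emph{blocks} of at most $\lceil n/m\rceil$ coordinates.

\subsection{Storage}

Integers are written one after another in the Elias gamma code \cite{Elias}, in which $a$ takes at most $2+2\log_2(1+|a|)$ bits with its sign. By concavity and the Cauchy--Schwarz inequality, a vector of $k$ integers and size at most $W$ takes at most
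\begin{equation}
k\left(2+2\log_2\bigl(1+W\sqrt{n/k}\bigr)\right) \label{code}
\end{equation}
bits. Only the norm matters, so concentrated states need no special treatment.

A \emph{sweep} is a bounded number of sequential passes over such vectors. Extracting, clearing or adding a block takes one sweep, as does exchanging $x$ and $y$. So does a rounded product of a gate with $x$: split $x$ into eight subsequences according to the two affected qubits and the real or imaginary part, read them together, round each result as it is produced, and merge. A sweep needs $O(1)$ temporary vectors, which are released when it ends.

\subsection{Rational gates and unbiased rounding}

We first replace each gate by an exactly unitary one, within distance $\sigma/(2G)$, whose entries are rational with $O(m)$ bits. To do so, fix five rational points on the unit circle. A $4\times4$ unitary $U$ has four eigenvalues, so for one of these points $\omega$ the spectrum of $\omega U$ is bounded away from $-1$. Round the bounded skew-Hermitian matrix $(1-\omega U)(1+\omega U)^{-1}$ to a dyadic skew-Hermitian matrix $A$, and use $\omega^{-1}(1-A)(1+A)^{-1}$. This moves $\psi$ by at most $\sigma/2$. Until Theorem \ref{main}, $\psi$ refers to the rational circuit.

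A vector $v$ with a prescribed common denominator $q$ is rounded by drawing a single integer $u$ uniformly from $\{0,\dots,q-1\}$ and setting $\rnd(v)_k=\lfloor v_k+u/q\rfloor$. If $v$ has at most $n$ coordinates, then
\begin{equation}
\E\,\rnd(v)=v,\qquad [\rnd(v)-v]\le1 . \label{round}
\end{equation}
Each rounding below has its own independent $u$, and a denominator that does not depend on the register. The numbers $u$ are stored, and the same one is used whenever that operation is repeated or undone.

\section{Reversible simulation without error growth}

Put $\nu=12m^2$. A \emph{realization} of an orthogonal matrix $U$ is a random bijection $\Phi$ of $\mathbb Z^n\times\mathbb Z^n$ such that, for every fixed $(x,y)$,
\begin{equation}
\Phi(x,y)=(Ux,U^Ty)+\xi,\quad \E\xi=0,\quad[\xi]_p\le\nu .
\label{real}
\end{equation}
In this section we construct realizations of circuits of any length, all with the same $\nu$. Integers are unbounded for now; their sizes are controlled in Section IV.

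\subsection{Error accumulation along a chain}

We use a standard smoothness inequality (see \cite{Pinelis}). If $X,Y$ have finite $p$-th moments and $\E(Y|X)=0$, then
\begin{equation}
[X+Y]_p^2\le[X]_p^2+p\,[Y]_p^2 . \label{smooth}
\end{equation}
To verify it, assume that $X$ is not almost surely zero and let $g(t)=\E[X+tY]^p$. This is a convex polynomial with $g'(0)=0$, so it is positive. By H\"older's inequality,
\[
g''\le p(p-1)\,\E\bigl([X+tY]^{p-2}[Y]^2\bigr)
\le p^2g^{1-2/p}[Y]_p^2 .
\]
Hence $f=g^{2/p}$ has $f'(0)=0$ and $f''\le\frac2pg^{2/p-1}g''\le2p[Y]_p^2$, which gives Eq.~(\ref{smooth}).

Now apply independent realizations of $V_1,\dots,V_j$ in succession to a fixed $z=(x,y)$. With $O_i=\operatorname{diag}(V_i,V_i^T)$ the result is $O_j\cdots O_1z+\zeta_j$, where $\zeta_i=O_i\zeta_{i-1}+\xi_i$. Given the past, $\xi_i$ satisfies Eq.~(\ref{real}). Since $O_i$ is orthogonal, Eq.~(\ref{smooth}) yields
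\begin{equation}
\E\zeta_j=0,\qquad[\zeta_j]_p\le\nu\sqrt{pj}. \label{chain}
\end{equation}
Let $\bar x$ be the average of the first halves of $R$ independent such runs from the same $z$. A second use of Eq.~(\ref{smooth}) gives
\begin{equation}
\E\bar x=V_j\cdots V_1x,\qquad
[\bar x-\E\bar x]_p\le p\nu\sqrt{j/R}. \label{average}
\end{equation}
The errors depend on $y$, but the mean and the bound do not.

\subsection{Factorization into small shears}

For an orthogonal $U$ define the shears
\begin{align*}
X_\alpha(x,y)&=(x+\alpha U^Ty,\;y),\\
Y_\alpha(x,y)&=(x,\;y+\alpha Ux).
\end{align*}
In the orthogonal coordinates $(Ux,y)$ they act as $2\times2$ matrices. With $s=2t/(1+t^2)$,
\[
X_{-t}Y_sX_{-t}=\begin{pmatrix}1-st&-s\\ s&1-st\end{pmatrix}
\]
is the rotation by $2\arctan t$. We apply $m$ such rotations, with
\[
t_j=\frac{m}{m^2+j(j-1)},\qquad j=1,\dots,m .
\]
Since $\arctan t_j=\arctan\frac jm-\arctan\frac{j-1}m$, their angles add up to $\pi/2$, and their product sends $(x,y)$ to $(-U^Ty,Ux)$. The error-free exchange $(x,y)\mapsto(y,-x)$ then produces $(Ux,U^Ty)$.

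Each shear is carried out one block $I$ at a time. This gives a sequence of $3m^2$ \emph{updates}, each of the form
\begin{equation}
y_I\leftarrow y_I+\alpha(Ux)_I
\quad\text{or}\quad
x_I\leftarrow x_I+\alpha(U^Ty)_I , \label{update}
\end{equation}
with $\alpha$ rational and $|\alpha|\le2/m$.

Any set of updates from one shear has a product of norm at most $1+|\alpha|$. The three values of $|\alpha|$ in one rotation sum to at most $4/m$, and complete rotations are orthogonal. A run of consecutive updates contains at most two incomplete rotations, and an initial run contains at most one. The norm of the product of a run is therefore at most
\begin{equation}
\begin{cases}
e^{4/m}&\text{for an initial run,}\\
e^{8/m}<2&\text{for any run.}
\end{cases} \label{norms}
\end{equation}
This is the reason for using small angles. With a single large rotation the register could grow by a constant factor at every level of the recursion.

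Suppose now that each update is replaced by an independent random bijection of the integer register, whose error $\eta$ on every fixed input satisfies
\begin{equation}
\E\eta=0,\qquad[\eta]_p\le2 . \label{eta}
\end{equation}
The total error is $\sum_iA_i\eta_i$, where the $A_i$ are fixed matrices of norm at most $2$ by Eq.~(\ref{norms}). It has mean zero and $[\,\cdot\,]_p\le3m^2\cdot2\cdot2=\nu$. Thus Eq.~(\ref{eta}) is all that is needed for a realization of $U$.

\subsection{Recursive computation of the updates}

Set
\begin{equation}
K=\bigl\lceil(6m^2p^2\nu^2)^{1/\delta}\bigr\rceil,\qquad
R=p^2\nu^2K .
\end{equation}
Both are $m^{O(1)}$. By induction on the \emph{level} $\ell$ we realize every circuit of $K^\ell$ rational gates. It suffices to treat updates of $y$. An update of $x$ is obtained by exchanging the halves and using the inverse circuit, which has the same length.

At level $0$, $U$ is one gate and we add $\rnd(\alpha(Ux)_I)$ to $y_I$. The increment does not depend on $y$, so subtracting it inverts the update. Eq.~(\ref{eta}) follows from Eq.~(\ref{round}).

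At level $\ell\ge1$ write $U=V_K\cdots V_1$, where each $V_j$ has $K^{\ell-1}$ gates. Each update receives its own independent realizations $\Phi_{r,j}$ of $V_j$, for $r=1,\dots,R$, and proceeds as in Table \ref{algo}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|}
\hline
\verb| keep = y[I];  y[I] = 0;  w = 0         |\\
\verb| for r = 1,...,R                        |\\
\verb|     for j = 1,...,K                    |\\
\verb|         (x,y) = Phi[r,j](x,y)          |\\
\verb|     w = w + x[I]                       |\\
\verb|     for j = K,...,1                    |\\
\verb|         (x,y) = PhiInverse[r,j](x,y)   |\\
\verb| y[I] = keep + round(alpha*w/R)         |\\
\hline
\end{tabular}
\vspace{2mm}
\caption{One update at level $\ell\ge1$. The register $(x,y)$ is shared by all levels, and only the blocks {\tt keep} and {\tt w} are local. The inverse update subtracts in the last line.\label{algo}}
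\end{table}

Each repetition restores the register exactly, so all $R$ repetitions start from the same vector. Because $y_I$ was cleared, that vector does not depend on $y_I$, and neither does the increment. The update is therefore a bijection, inverted by the same code with a minus sign. Clearing is essential here: the rounding errors of the lower levels depend on the whole register, and could not otherwise be reproduced after $y_I$ has changed.

By Eq.~(\ref{average}), $w/R$ is an unbiased estimate of $(Ux)_I$ with error at most $p\nu\sqrt{K/R}=1$ in $[\,\cdot\,]_p$. Since $|\alpha|\le1$, Eq.~(\ref{round}) now gives Eq.~(\ref{eta}). This completes the induction.

A realization of level $\ell\ge1$, or its inverse, makes
\[
3m^2\cdot2RK=6m^2p^2\nu^2K^2\le K^{2+\delta}
\]
calls to the level below, and $O(1)$ sweeps of its own per call. Level $0$ takes $O(m^2)$ sweeps. Consequently every circuit of $K^\ell$ gates has a realization that can be applied or undone in
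\begin{equation}
O\bigl(m^2(K^\ell)^{2+\delta}\bigr)\ \text{sweeps}. \label{cost}
\end{equation}

\section{Time and memory of the complete simulation}

\subsection{Accuracy and number of sweeps}

Define
\[
h=\Bigl(\frac{\sigma}{4mp\nu\varepsilon}\Bigr)^2,\quad
J=\max(1,\lfloor h\rfloor),\quad R_0=\lceil1/h\rceil .
\]
Then $J/R_0\le h$ and $J\le\min(G,\varepsilon^{-2})$. Cut the circuit into $J$ segments of at most $L=\lceil G/J\rceil$ gates. Pad each with identity gates to length $K^D$, where $D=\lceil\log_KL\rceil$. Note that $K^D\le KL$ and $D+1\le m$.

For each block $I$ the simulation makes $R_0$ independent runs. A run resets the register to $(S|0\rangle,0)$, applies realizations of the $J$ segments, and adds $x_I$ to an accumulator. The accumulator divided by $R_0S$ is printed as $\hat\psi_I$.

By Eq.~(\ref{average}) and $\sqrt n/S\le\varepsilon$, each block has error at most $\varepsilon p\nu\sqrt h=\sigma/(4m)$ in the $L^p$ norm. Summing over the blocks,
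\begin{equation}
\bigl(\E\|\hat\psi-\psi\|^p\bigr)^{1/p}\le\sigma/4 . \label{accuracy}
\end{equation}

By Eq.~(\ref{cost}) the number of sweeps is $O(m^3R_0J(KL)^{2+\delta})$. We have $JL\le2G$, and in both cases $h\ge1$ and $h<1$,
\[
R_0L\le4G/h=4(4mp\nu)^2\Lambda .
\]
Since $R_0JL^{2+\delta}\le JL\,(R_0L)^{1+\delta}$, the number of sweeps is at most
\begin{equation}
T=G\Lambda^{1+\delta}p^{C/\delta} \label{T}
\end{equation}
for an absolute constant $C$.

\subsection{Upper bound for the size of the register}

The realizations used form a forest. Its roots are the realizations of the segments, and the children of a node are the $\Phi_{r,j}$ in its updates. Call the content of the register when a node or an update is first applied its \emph{input}. The input is determined by random numbers used earlier, so it is independent of those belonging to that node or update.

Later calls create no new inputs. When a node is run backward from its output, it undoes its updates in reverse order. Once its target block is cleared, each update sees the same register as in the forward run, and so it makes the same calls. By induction down the forest, every node is only run forward on its input or backward on its output.

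Consider the following conditions:
\begin{itemize}
\item every update in the forest has $[\eta]\le4$ on its input;
\item in every top-level run, $[\zeta_j]\le2\nu\sqrt{pJ}$ for all $j\le J$;
\item $\|\hat\psi-\psi\|\le\sigma/2$.
\end{itemize}
These are at most $3T$ inequalities. By Markov's inequality and Eqs.~(\ref{eta}), (\ref{chain}) and (\ref{accuracy}), each fails with probability at most $2^{-p}$. Moreover $G\Lambda^{1+\delta}\le G^3/\sigma^4\le2^{4m}$ and $\sigma^2\ge2^{-2m}$. All the conditions thus hold with probability at least $1-\sigma^2$, provided that
\[
p\ge6m+2+(C/\delta)\log_2p .
\]
We fix $c$ so that $p=cm$ satisfies this for every $m\ge12$.

Assume that the conditions hold. Every root has an input of size at most $a_0=(2+2\nu\sqrt p)/\varepsilon$. Consider a node whose input has size $a$. By Eq.~(\ref{norms}) its accumulated error never exceeds $3m^2\cdot2\cdot4=2\nu$. Before and after each of its updates the register therefore has size at most $e^{4/m}a+2\nu$, and its output has size at most $a+2\nu$.

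Clearing a block does not increase the size, and each child in a chain increases it by at most $2\nu$. The children of the node hence have inputs of size at most $e^{4/m}a+2\nu K$. Iterating over $D+1\le m$ generations, the size of the register never exceeds
\begin{equation}
M=e^4(a_0+2\nu Km)\le m^{O(1)}/\varepsilon . \label{M}
\end{equation}
The simulation aborts if this bound is violated, so the memory bound below holds for all values of the random numbers.

\subsection{Total number of bits}

By Eqs.~(\ref{code}) and (\ref{M}), the register and the temporary vectors of a sweep take $O(n\log(m/\varepsilon))$ bits. Each of the $D\le m$ active levels holds two blocks of size at most $RM$, and these take
\[
D\cdot O\bigl(\lceil n/m\rceil\log(mRM)\bigr)
=O\bigl((n+m)\log(m/\varepsilon)\bigr)
\]
bits in all. The top-level accumulator is one block of size at most $R_0M=2^{O(m)}$ and takes $O(n+m)$ bits. There are at most $T$ random numbers, of $O(m)$ bits each. Every individual integer has $O(Q+m)$ bits, so counters and arithmetic take $\poly(Q,m)$ bits. Adding the error $\sigma/2$ of Section II-B, we have proved the following.

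\begin{theorem}\label{main}
Fix $0<\delta\le1$. Let $0<\sigma\le1/4$ and $\sigma/\sqrt G\le\varepsilon\le1$. For any circuit of $G$ two-qubit gates on $Q$ qubits, the simulation prints a vector within distance $\sigma$ of the final state with probability at least $1-\sigma^2$. It makes at most
\[
T=G\,(\varepsilon^2G/\sigma^2)^{1+\delta}\,m^{O(1)}
\]
sweeps, each of $N\poly(Q,m)$ bit operations. Its working memory is $O(N\log(m/\varepsilon))+\poly(Q,m)$ bits, besides the circuit and a read-only table of random numbers that takes $O(Tm)$ bits.
\end{theorem}

Take $\varepsilon=1$ and replace $\delta$ by $\delta/6$. Then $Tm^{O(1)}=O((G/\sigma)^{2+\delta/2})$, and if $G/\sigma\le N^{1/3}$ the table and the circuit fit in $O(N)$ bits.

\begin{corollary}\label{cor}
For fixed $\delta>0$, $\sigma\le1/4$ and $G/\sigma\le2^{Q/3}$, the same guarantee is achieved in time $2^Q(G/\sigma)^{2+\delta}\poly(Q)$ with
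\[
B=O(\log\log(G/\sigma))
\]
bits per amplitude, counting all storage except the write-only output.
\end{corollary}

The output need not be stored in order to sample a measurement. As the amplitudes are printed, keep the running sum of $|\hat\psi_k|^2$, and replace the current sample by $k$ with probability $|\hat\psi_k|^2$ divided by that sum. This measures $\hat\psi/\|\hat\psi\|$. Its trace distance from $\psi$ is the distance from $\psi$ to the complex line through $\hat\psi$, which is at most $\|\hat\psi-\psi\|$. The total variation error is thus at most $\sigma+\sigma^2$.

\section{Lower bound for black box gates}

We now ask whether the slowdown $\Lambda$ is necessary. Suppose that $U_1,\dots,U_G$ are arbitrary unknown $N\times N$ unitaries, accessible only through a low precision routine. A \emph{call} specifies $t$, a sign $s$, and a vector $v$ with $\|v\|\le1$. It returns
\begin{equation}
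U_t^{s}v+\tau , \label{oracle}
\end{equation}
where $\tau$ has independent circular complex Gaussian entries of variance $\varepsilon^2/N$. This is a Gaussian version of the independent error model of \cite{Betelu}. The simulator may be randomized and adaptive, with unlimited memory and exact arithmetic. Assume that it makes at most $T$ calls and that $\E\|\hat\psi-\psi\|^2\le\sigma^2$ for all gates. Projecting onto the unit ball, we may assume $\|\hat\psi\|\le1$.

\subsection{Minimum number of calls}

The argument is a form of the van Trees inequality \cite{GL}. The model is invariant under a change of basis, so we may take the uniform superposition as the initial state. Let $U_t=\operatorname{diag}(e^{i\theta_{tk}})$ with independent uniform angles. Then $\psi_k=e^{i\varphi_k}/\sqrt N$, where $\varphi_k=\sum_t\theta_{tk}$. With $w_k=\sqrt N\hat\psi_ke^{-i\varphi_k}$,
\[
\|\hat\psi-\psi\|^2=\frac1N\sum_k|w_k-1|^2 .
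\]

Let $\partial_k=\sum_t\partial/\partial\theta_{tk}$, and let $\rho_k$ be the result of applying $\partial_k$ to the log-likelihood of all the answers. The call in Eq.~(\ref{oracle}) contributes
\[
\frac{2N}{\varepsilon^2}
\operatorname{Re}\bigl(\bar\tau_k\,is\,e^{is\theta_{tk}}v_k\bigr)
\]
to $\rho_k$. Given the angles and the past, this term has mean zero and variance $2N|v_k|^2/\varepsilon^2$. Hence $\E\rho_k=0$, and the numbers $b_k=\E\rho_k^2/G^2$ satisfy
\begin{equation}
\frac1N\sum_kb_k\le\frac{2T}{\varepsilon^2G^2}. \label{fisher}
\end{equation}

For fixed answers and fixed internal randomness, $\hat\psi$ does not depend on the angles, so $\partial_kw_k=-iGw_k$. Integration by parts over the torus of angles gives $\E(w_k\rho_k)=iG\mu_k$, where $\mu_k=\E w_k$. By the Cauchy--Schwarz inequality, $|\mu_k|^2\le b_k\operatorname{Var}w_k$. Using that inequality again,
\[
1\le\Bigl(|1-\mu_k|+\sqrt{b_k\operatorname{Var}w_k}\Bigr)^2
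\le(1+b_k)\,\E|w_k-1|^2 .
\]
Averaging over $k$, by the convexity of $1/(1+b)$ and Eq.~(\ref{fisher}), we obtain $\sigma^2\ge(1+2T/(\varepsilon^2G^2))^{-1}$. This proves the following.

\begin{theorem}\label{lower}
A simulator that accesses the gates only through Eq.~(\ref{oracle}), and has mean square error at most $\sigma^2$ for all unitaries $U_1,\dots,U_G$, needs
\[
T\ge\frac{1-\sigma^2}{2}\cdot\frac{\varepsilon^2G^2}{\sigma^2}
=\frac{1-\sigma^2}{2}\,G\Lambda
\]
calls in the worst case, whatever its memory.
\end{theorem}

\subsection{Comparison with the simulation}

The simulation touches the gates only at level $0$, and it can use Eq.~(\ref{oracle}) there, with noise level $\varepsilon'=1/(M\sqrt p)\ge\varepsilon/m^{O(1)}$. It calls the routine on $x/(M\sqrt n)$, rescales the answer, and rounds with an offset uniform in $[0,1)$. The added Gaussian error has mean zero and $[\,\cdot\,]_p\le M\varepsilon'\sqrt p=1$, so Eq.~(\ref{eta}) still holds. (For the analysis, Eq.~(\ref{oracle}) is extended to all $v$; a call with $\|v\|>1$ could occur only after an abort.)

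The routine must return the same answer when an update repeats an identical call, as a seeded routine does. This does not affect Theorem \ref{lower}, whose simulator can remember all answers. After projection onto the unit ball, the output of the simulation has mean square error at most $5\sigma^2<1/3$. In this model, therefore, its number of calls is optimal up to a factor $\Lambda^\delta m^{O(1)}$, even among simulators with unlimited memory.

Theorem \ref{lower} says nothing about algorithms that exploit the explicit form of two-qubit gates.

\section{Summary and open questions}

We constructed a low precision simulation in which rounding errors are averaged out recursively inside a single reversible register.

\subsection{Main findings}
\begin{itemize}
\item At fixed accuracy, every circuit of polynomial size can be simulated by a randomized algorithm with $O(\log\log G)$ bits per amplitude in $O(G^{2+\delta})$ sweeps (Corollary \ref{cor}). The error model of \cite{Betelu} calls for about $\log_2G$ bits in $G$ sweeps.
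\item A circuit that exceeds the limit $\sigma^2/\varepsilon^2$ by a factor $\Lambda$ can be simulated with $O(\log(m/\varepsilon))$ bits per amplitude, plus a table of random numbers, at a slowdown $\Lambda^{1+\delta}m^{O(1)}$ (Theorem \ref{main}).
\item For black box gates with independent Gaussian errors, a slowdown of order $\Lambda$ is unavoidable (Theorem \ref{lower}).
\end{itemize}

\subsection{Open questions}
\begin{itemize}
\item Do $O(1)$ bits per amplitude suffice for arbitrary circuits with polynomial overhead? Here each level pays a factor $m^{O(1)}$ in time, so it must combine $m^{\Omega(1)}$ segments, and the register has to hold their accumulated error.
\item Can the structure of two-qubit gates bring the number of sweeps below $G^2$ at $O(\log\log G)$ bits per amplitude, and can the simulation be made deterministic?
\end{itemize}

\end{document}
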